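# A sharp worst-case variance bound for cross-validation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate $k$-fold cross-validation is in the worst case, assuming only that the data are i.i.d. and the loss lies in $[0,1]$. As the folds grow, the worst-case mean squared error tends to $\frac1k+(1-\frac1k)\frac2e$ times that of a hold-out estimate on one fold. We also obtain the exact constant at every error rate. The upper bound holds in finite samples and for all algorithms, and a deterministic classifier attains it asymptotically. It covers two folds and order-sensitive algorithms, for which no gain over the hold-out can be guaranteed when the loss is unrestricted. The proof rests on a sharp inequality: the mean absolute deviation of an infinitely divisible law is at most $\sqrt{2/e}$ times its standard deviation.

## 1 Introduction

Cross-validation is the standard way to estimate the error of a learning algorithm when data are too scarce for a large test set. For stable algorithms the fold estimates are nearly uncorrelated, and their average behaves like a test on the whole sample (Kumar et al., 2013; Bayle et al., 2020). In general the folds are correlated, since each one helps to train the hypotheses tested on the others, and the resulting variance has no universally unbiased estimator (Bengio & Grandvalet, 2004).

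Stability is often impossible to verify, however, and one must then ask what cross-validation guarantees without it. Blum et al. (1999) proved that it is never worse than a hold-out estimate on a single fold. They also proved that it is strictly better, by an unspecified amount, for order-insensitive algorithms on nontrivial problems when $2<k<n$. Langford (2005) posed the open problem of what follows from independence of the samples alone.

We settle the mean squared error form of this question for bounded losses and large folds. For an algorithm with error rate $q$ and a sample of size $n$, the worst case is asymptotically
$$\frac{q(1-q)+(k-1)\Gamma(q)}{n},$$
where
$$\Gamma(q)=p^2\ln(1/p),\qquad p=\max\{q,\,1-q,\,e^{-1/2}\}. \tag{1}$$
The corresponding value for the hold-out is $kq(1-q)/n$, and $\Gamma(q)<q(1-q)$ for all $0<q<1$.

We prove this by writing the covariance of two folds in terms of first-order projections, as one does for U-statistics (Hoeffding, 1948), and then finding the largest possible projection of a bounded function. A Gaussian approximation would suggest a worst-case correlation of $2/\pi$ at $q=1/2$. The true value is $2/e$, and the extremal law is Poisson.

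The closest work is recent. Nachum et al. (2025), who take the risk of the full-sample hypothesis as their target, bound the covariance of two folds of size $m$ by $1/(4m)$ plus the variance of the risk. They also exhibit algorithms whose squared error has the order of the hold-out. Nachum et al. (2026) analyze the majority rule by conditioning on the training data shared by two folds, a step we also use. The preprint arXiv:2612.41595 (Corollary 3) gives the sharp ratio to the hold-out when the loss is unrestricted. That ratio is below one for order-insensitive algorithms with $2<k<n$, and equals one for two folds and for order-sensitive algorithms. The preprint arXiv:2612.42377 gives sharp bounds on how wrong the standard error of cross-validation can be, including under repetition. To our knowledge, neither the function $\Gamma$ nor our inequality for infinitely divisible laws has appeared before. For a pure Poisson law, the inequality reduces to the classical bound $(2e\lambda)^{-1/2}$ on Poisson point probabilities (Barbour et al., 1992).

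## 2 Definitions and description of cross-validation

The two theorems in this section are known. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and all maps are assumed measurable.

**Definition 1.** Let $n=km$ with $k\ge2$. An i.i.d. sequence of $n$ copies of a random element $Z\in\mathcal Z$ is cut into consecutive folds $F_1,\dots,F_k$ of length $m$. An algorithm $\mathcal A$ returns $h_i=\mathcal A(F_{-i},\omega_i)$, where $F_{-i}$ is the sequence with fold $i$ deleted. The seeds $\omega_i$ are identically distributed and jointly independent of the data. For a loss $\ell(h,z)\in[0,1]$ with risk $R(h)=\mathbb E\,\ell(h,Z)$, put
$$D_i=\frac1m\sum_{z\in F_i}\ell(h_i,z)-R(h_i),\qquad D_{CV}=\frac1k\sum_{i=1}^kD_i,\qquad q=\mathbb E\,R(h_1).$$

Thus $D_1$ is the error of a hold-out estimate. As in Blum et al. (1999), $D_{CV}$ is the error of cross-validation as an estimate of the average risk of the $k$ hypotheses. A *learning problem* is a choice of distribution, algorithm and loss.

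**Problem 1.** Find the largest value of $\mathbb E D_{CV}^2$ for large $m$, over all learning problems and over those with a given error rate $q$.

**Theorem 1** (Blum et al., 1999: comparison with the hold-out). $\mathbb E D_{CV}^2\le\mathbb E D_1^2$.

Conditioning on $h_1$ gives
$$\sigma^2:=m\,\mathbb E D_1^2\le \mathbb E\big[R(h_1)(1-R(h_1))\big]\le q(1-q), \tag{2}$$
and the first inequality is an equality for 0–1 loss. The worst-case value of $\mathbb E D_1^2$ is therefore $1/(4m)$, attained by labels that are fair coin flips.

We next recall some facts about the class $\mathcal I$ of infinitely divisible random variables with mean zero and finite variance. By Kolmogorov's representation (Billingsley, 1995, §28), their laws correspond one-to-one to finite measures $M$ on $\mathbb R$ through
$$\ln\mathbb E e^{itH}=\int\frac{e^{ity}-1-ity}{y^2}\,M(dy),\qquad \operatorname{Var}H=M(\mathbb R). \tag{3}$$
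One can realize $H$ as a Gaussian variable of variance $M(\{0\})$ plus the compensated sum of the points $y_a$ of an independent Poisson process. Its intensity is the Lévy measure $\nu(dy)=y^{-2}M(dy)$ on $\mathbb R\setminus\{0\}$.

**Theorem 2** (Moment identities). *Let $H\in\mathcal I$ have variance $w$ and compactly supported $M$. Put $T_2=M(\{0\})+\sum_a y_a^2$ and $T_3=\sum_a y_a^3$. Let $g$ be locally Lipschitz with a derivative of polynomial growth.*

*(a) $\mathbb E[Hg(H)]=\int\mathbb E\big[\frac{g(H+y)-g(H)}{y}\big]M(dy)$, where the quotient is $g'(H)$ at $y=0$.*

*(b) $\mathbb E[T_jg(H)]=\int y^{j-2}\,\mathbb E g(H+y)\,M(dy)$ for $j=2,3$.*

*(c) The variables*
$$Q_1=-H+\tfrac12(T_2-w),\qquad Q_2=H^2-T_2,\qquad Q_3=H^3-3HT_2+2T_3$$
*are centered and orthogonal, with $\mathbb E Q_1^2=\int(1-y/2)^2M(dy)$, $\mathbb E Q_2^2=2w^2$ and $\mathbb E Q_3^2=6w^3$.*

Parts (a) and (b) follow from Gaussian integration by parts and the Mecke equation (Last & Penrose, 2017, Theorem 4.1). Part (c) holds because $Q_j$ is a multiple Wiener–Itô integral of order $j$ (Itô, 1956; Kailath & Segall, 1976).

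## 3 A sharp bound on the cross-validation error

In this section we first bound the covariance of two folds. We then construct a classifier that attains the bound, and compare the outcome with the hold-out.

### 3.1 Covariance of two folds and upper bound

Let $\pi_m=e^{-m}m^m/m!\le(2\pi m)^{-1/2}$. The map $p\mapsto p^2\ln(1/p)$ is concave and nonincreasing on $[e^{-1/2},1]$. Hence $\Gamma$ is concave, with maximum $1/(2e)$.

**Theorem 3** (Upper bound). *For every learning problem and all $k\ge2$, $m\ge1$,*
$$n\,\mathbb E D_{CV}^2\le\sigma^2+\frac{(k-1)\Gamma(q)}{(1-\pi_m)^2}\le q(1-q)+\frac{(k-1)\Gamma(q)}{(1-\pi_m)^2}.$$

The main ingredient is the following inequality, proved in Section 4.

**Theorem 4** (Mean absolute deviation). *Every $S\in\mathcal I$ satisfies*
$$\mathbb E S_+=\tfrac12\mathbb E|S|\le\sqrt{\operatorname{Var}S/(2e)}.$$
*Equality holds exactly when $S$ has the law of a multiple of $N-\frac12$, with $N\sim\mathrm{Poisson}(\frac12)$.*

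Three lemmas lead from Theorem 4 to Theorem 3.

**Lemma 1.** *If $S\in\mathcal I$, and $\xi$ is a $[0,1]$-valued variable on the same space, then $\mathbb E[\xi S]\le\sqrt{\Gamma(\mathbb E\xi)\operatorname{Var}S}$.*

*Proof.* When $\mathbb E\xi\in[1-e^{-1/2},e^{-1/2}]$, use $\xi S\le S_+$ and Theorem 4. Otherwise, replacing $(\xi,S)$ by $(1-\xi,-S)$ if necessary, assume $p=\mathbb E\xi>e^{-1/2}$. We may also assume $\mathbb E[\xi S]>0$, and rescale $S$ so that $\mathbb E[\xi S]=pw$ with $w=\operatorname{Var}S$. The claim is then $w\le\ln(1/p)$.

Take an independent $N\sim\mathrm{Poisson}(\lambda)$ with $\lambda=\frac12+\ln p>0$. The variable $S'=S+\lambda-N$ lies in $\mathcal I$ and has variance $w+\lambda$. By Theorem 4,
$$e^{-1/2}(w+\lambda)=\mathbb E\big[\xi\,\mathbf 1\{N=0\}\,S'\big]\le\mathbb E S'_+\le\sqrt{(w+\lambda)/(2e)}.$$
Hence $w+\lambda\le\frac12$, which is the claim. ∎

For $f:\mathcal Z^m\to[0,1]$, define the averaged first-order projection
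$$\phi_f(z)=\frac1m\sum_{b=1}^m\mathbb E[f(Z_1,\dots,Z_m)\mid Z_b=z]-\mathbb E f.$$

**Lemma 2.** $m\,\mathbb E\phi_f(Z)^2\le\Gamma(\mathbb E f)/(1-\pi_m)^2$.

*Proof.* Averaging $f$ over permutations of its arguments changes neither $\phi_f$ nor $\mathbb E f$, so let $f$ be symmetric. Extend $Z_1,\dots,Z_m$ to an infinite i.i.d. sequence, and take an independent $N\sim\mathrm{Poisson}(m)$. Then $S=\sum_{b\le N}\phi_f(Z_b)$ lies in $\mathcal I$ and has variance $W=m\,\mathbb E\phi_f^2$. Since $\mathbb E(m-N)_+=m\pi_m$, the variable $\xi=f(Z_1,\dots,Z_m)$ satisfies
$$\mathbb E[\xi S]=\mathbb E[\min(N,m)]\,\mathbb E\phi_f^2=(1-\pi_m)W.$$
Lemma 1 gives $(1-\pi_m)W\le\sqrt{\Gamma(\mathbb E f)W}$. ∎

Fix $i\ne j$, and let $\mathcal C$ consist of the seeds and all folds other than $F_i$ and $F_j$. Given $\mathcal C$ and $z$, the loss $\ell(h_i,z)$ is a function $f$ of $F_j$ alone. Put $\kappa_{ij}(z,z')=\phi_f(z')$.

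**Lemma 3.** *With $Z,Z'$ fresh independent observations,*
$$\mathbb E[D_iD_j\mid\mathcal C]=\mathbb E[\kappa_{ij}(Z,Z')\,\kappa_{ji}(Z',Z)\mid\mathcal C].$$

*Proof.* Work conditionally on $\mathcal C$. Let $a$ range over the positions of $F_i$, and $b$ over those of $F_j$. Then $D_iD_j$ is the average over $a,b$ of
$$\big(\ell(h_i,Z_a)-R(h_i)\big)\big(\ell(h_j,Z_b)-R(h_j)\big).$$
Given $Z_a$ and $Z_b$, the first factor depends only on the rest of $F_j$, and the second only on the rest of $F_i$. They are therefore conditionally independent. Define
$$u(z,z')=\frac1m\sum_b\mathbb E[\ell(h_i,z)\mid Z_b=z'],\qquad u'(z,z')=\frac1m\sum_a\mathbb E[\ell(h_j,z')\mid Z_a=z].$$
Let $C$ and $C'$ center a function in $z$ and in $z'$ respectively. We have shown that $\mathbb E[D_iD_j]=\mathbb E[(Cu)(C'u')]$. The two operators are commuting orthogonal projections in $L^2$, so this equals $\mathbb E[(C'u)(Cu')]$. Finally, $C'u(z,z')=\kappa_{ij}(z,z')$ and $Cu'(z,z')=\kappa_{ji}(z',z)$. ∎

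**Remark 1.** Only the projection averaged over positions appears, whether or not the algorithm is sensitive to order. The reason is that $D_j$ treats the points of $F_j$ symmetrically.

*Proof of Theorem 3.* Apply Lemma 2 given $(\mathcal C,Z)$, and then Jensen's inequality:
$$m\,\mathbb E\kappa_{ij}(Z,Z')^2\le\frac{\mathbb E\,\Gamma\big(\mathbb E[\ell(h_i,Z)\mid\mathcal C,Z]\big)}{(1-\pi_m)^2}\le\frac{\Gamma(q)}{(1-\pi_m)^2}.$$
By Lemma 3 and Cauchy–Schwarz, the same bound holds for $m\,\mathbb E[D_iD_j]$. Now use (2) and
$$n\,\mathbb E D_{CV}^2=\sigma^2+\frac1k\sum_{i\ne j}m\,\mathbb E[D_iD_j]. \tag{4}$$
∎

### 3.2 A simple worst-case classifier via sumsets

**Theorem 5** (Lower bound). *Fix $k\ge2$ and $0<q<1$. For each $m$ there is a binary classification problem, with 0–1 loss and a deterministic algorithm, such that as $m\to\infty$,*
$$R(h_1)\to q\ \text{ in probability},\qquad n\,\mathbb E D_{CV}^2\to q(1-q)+(k-1)\Gamma(q).$$
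*For $k=2$ the algorithm is insensitive to order.*

*Proof.* Take $p$ from (1) and put $\lambda=\ln(1/p)$. Since $1-p\le q\le p$, there are weights $\theta_0,\theta_1\ge0$ with sum one such that $q=\theta_0(1-p)+\theta_1p$.

An input is a pair $x=(\tau,u)$. Its type $\tau\in\{0,1\}$ has probability $\theta_\tau$, and a type of weight zero is discarded. Given $\tau$, the coordinate $u$ is uniform modulo $r_\tau=\lceil(\theta_\tau m)^{k-1}/\lambda\rceil$. The label is $\tau$.

The algorithm cuts its training sequence into $k-1$ blocks of length $m$. It predicts 1 at $(\tau,u)$ exactly when it can pick one point of type $\tau$ from each block so that their coordinates sum to $-u$ modulo $r_\tau$.

Fix $i\neq j$. Let $t_\tau$ count the ways to pick one point of type $\tau$ from each of the other $k-2$ folds, and let $U_\tau$ be the set of resulting sums. For $k=2$, these are $t_\tau=1$ and $U_\tau=\{0\}$. Given the types, two different picks have the same sum with probability $1/r_\tau$. Hence
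$$0\le\mathbb E\big[\,t_\tau-|U_\tau|\ \big|\ \text{types}\big]\le t_\tau^2/r_\tau. \tag{5}$$
By the law of large numbers, $t_\tau/(\theta_\tau m)^{k-2}\to1$ and $t_\tau/r_\tau\to0$ in probability. So $\delta_\tau=\theta_\tau|U_\tau|/r_\tau$ satisfies $m\delta_\tau\to\lambda$ in probability.

Write $(\tau,u)\sim(\tau',u')$ when $\tau=\tau'$ and $-u-u'\in U_\tau$. This relation is symmetric, and the points related to $(\tau,u)$ have total probability $\delta_\tau$. We have $h_i(x)=1$ exactly when $F_j$ contains a point related to $x$. Therefore $\mathbb E[R(h_i)\mid\mathcal C]\to\theta_0(1-e^{-\lambda})+\theta_1e^{-\lambda}=q$.

Changing one point of $F_j$ moves $R(h_i)$ by at most $2\max_\tau\delta_\tau$, so its conditional variance tends to zero by the Efron–Stein inequality. Thus $R(h_i)\to q$ in probability, and $\sigma^2\to q(1-q)$ by (2).

Put $c_\tau=(-1)^\tau(1-\delta_\tau)^{m-1}$. For $x$ of type $\tau$,
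$$\kappa_{ij}(x,x')=\kappa_{ji}(x,x')=c_\tau\big(\mathbf 1\{x\sim x'\}-\delta_\tau\big).$$
Lemma 3 gives
$$m\,\mathbb E[D_iD_j\mid\mathcal C]=m\sum_\tau\theta_\tau c_\tau^2\delta_\tau(1-2\delta_\tau)+m\Big(\sum_\tau\theta_\tau c_\tau\delta_\tau\Big)^2. \tag{6}$$
This tends in probability to $\lambda e^{-2\lambda}=\Gamma(q)$. It is bounded in absolute value by $\frac14$, by Cauchy–Schwarz, so its expectation converges as well. Substituting in (4) finishes the proof. ∎

### 3.3 Cross-validation is more efficient than the hold-out

The two bounds together solve Problem 1.

**Corollary 1** (Worst case). *With suprema over all learning problems, as $m\to\infty$ and uniformly in $k\ge2$,*
$$\frac{\sup\mathbb E D_{CV}^2}{\sup\mathbb E D_1^2}=\frac1k+\Big(1-\frac1k\Big)\frac2e+o(1).$$
*The ratio is less than one for every $k\ge2$ and $m\ge8$.*

*Proof.* The denominator is $1/(4m)$. Theorem 3 gives the upper bound, and also the last claim, since $\pi_m\le(16\pi)^{-1/2}<1-\sqrt{2/e}$ for $m\ge8$.

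For the lower bound fix $k_0$. When $k\le k_0$, use Theorem 5 with $q=\frac12$. When $k>k_0$, use its construction with $q=1-e^{-1/2}$. There is then a single type, with $t_0=m^{k-2}$ and $r_0=2m^{k-1}$, so (5) gives $\mathbb E|m\delta_0-\frac12|\le1/(4m)$ for every $k$. Hence the expectation of (6) tends to $1/(2e)$ uniformly in $k$. Dropping $\sigma^2$ from (4) leaves us within $1/k_0+o(1)$ of the claimed ratio. Now let $k_0\to\infty$. ∎

**Corollary 2** (Comparison on the same problem). *Fix $k\ge2$. For any sequence of problems with 0–1 loss in which $m\to\infty$ and $R(h_1)\to q\in(0,1)$ in probability,*
$$\limsup\frac{\mathbb E D_{CV}^2}{\mathbb E D_1^2}\le\frac1k+\Big(1-\frac1k\Big)\frac{\Gamma(q)}{q(1-q)}<1.$$
*The first inequality is attained for every $k$ and $q$.*

*Proof.* Here $\sigma^2\to q(1-q)$ by (2), so Theorems 3 and 5 give the bound and its attainment. Strictness follows from $p^2\ln(1/p)<p(1-p)\le q(1-q)$. ∎

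## 4 Bounding the mean absolute deviation of infinitely divisible laws

We prove Theorem 4 by studying a maximizer of
$$J(S)=\mathbb E S_+-\tfrac12\operatorname{Var}S,\qquad S\in\mathcal I.$$
For nondegenerate $S$,
$$\max_{c\ge0}J(cS)=\frac{(\mathbb E S_+)^2}{2\operatorname{Var}S}. \tag{7}$$
This equals $1/(4e)$ for the centered Poisson law of parameter $\frac12$, and we must show that $\sup J=1/(4e)$.

The argument has three steps. Lemma 4 gives optimality conditions. Lemma 5 combines them with Theorem 2 to show that almost all the variance comes from jumps of nearly one size. A direct comparison then removes the remaining variance.

**Lemma 4** (Optimality conditions). *The functional $J$ has a maximizer. Up to sign, every maximizer is $H/K$, where $K\ge1$, and $H\in\mathcal I$ has variance $w$ and measure $M$ satisfying:*

*(i) $w\ge\frac12$ and $K\le\sqrt{2ew}$;*

*(ii) for $y=0$ and every $y\in\operatorname{supp}M$,*
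$$K\,\mathbb P(H+y<0)=1-y,\qquad K\,\mathbb E(H+y)_-=w-y+y^2/2;$$

*(iii) $\operatorname{supp}M\subset[1-K,1]$ and $\int y\,M(dy)\ge0$.*

*Proof.* Since $\mathbb E S_+\le\frac12\sqrt{\operatorname{Var}S}$, a maximizing sequence eventually has variance at most one. Along a subsequence its measures converge vaguely. The integrand in (3) is continuous and vanishes at infinity, so the laws converge. The bounded variances make $\mathbb E S_+$ converge too, and total mass cannot increase in a vague limit. The limit is thus a maximizer.

Let $S$ be any maximizer. Optimality under scaling gives $\mathbb E S_+=\operatorname{Var}S=:W$, and so $W=2J(S)\ge1/(2e)$. Put $p=\mathbb P(S\le0)>0$ and $G(x)=\mathbb E(S+x)_+$. The function $G$ is convex, with subgradient $1-p$ at zero.

Let $\Pi$ be a finite measure with compact support in $\mathbb R\setminus\{0\}$, and put $b=\int x\,\Pi(dx)$. Let $B_\eta$ be the centered compound Poisson variable with Lévy measure $\eta\Pi$. Separating the cases of zero, one and more jumps gives, uniformly over 1-Lipschitz functions $g$,
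$$\mathbb E g(B_\eta)=g(-\eta b)+\eta\int(g(x)-g(0))\,\Pi(dx)+O(\eta^2). \tag{8}$$

First add an independent $B_\eta$ to $S$, with $\Pi$ the unit mass at $x$. We have $J(S+B_\eta)\le J(S)$ and $G(-\eta x)\ge G(0)-\eta x(1-p)$. Letting $\eta\to0$ in (8) yields
$$G(x)\le W+(1-p)x+x^2/2\quad\text{for all }x. \tag{9}$$
Wherever equality holds, the convex function $G$ is differentiable and has the slope of the parabola. This includes $x=0$.

Next let $\Pi$ be the restriction of the Lévy measure of $S$ to a compact set avoiding zero. For $\eta<1$ we can write $S=S_\eta+B_\eta$ with independent summands in $\mathcal I$. The convex functions $G_\eta(x)=\mathbb E(S_\eta+x)_+$ converge uniformly to $G$, which is differentiable at zero. Hence $G_\eta(-\eta b)-G_\eta(0)=-\eta b(1-p)+o(\eta)$. By (8),
$$0\le J(S)-J(S_\eta)=\eta\int\big(G(x)-W-(1-p)x-x^2/2\big)\,\Pi(dx)+o(\eta).$$
The integrand is continuous and nonpositive, so equality holds in (9) on the support of the Lévy measure.

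Now set $K=1/p$, $H=KS$ and $w=K^2W$. Inequality (9) becomes
$$K\,\mathbb E(H+y)_-\le w-y+y^2/2,$$
with equal values and equal derivatives at zero and on $\operatorname{supp}M$. This is (ii). Taking $y=1$ in the inequality gives $w\ge\frac12$, and $W\ge1/(2e)$ gives $K\le\sqrt{2ew}$. The first identity in (ii) forces $0\le1-y\le K$. Finally, $J(-S)=J(S)$, so the sign of $S$ may be chosen at the outset to make $\int y\,M(dy)\ge0$. ∎

Fix such a maximizer. Let $Y$ have law $M/w$, and write $\langle\cdot\rangle$ for expectation over $Y$. Put
$$d=\langle1-Y\rangle\in[0,1],\qquad \varepsilon=w-\tfrac12\ge0.$$

**Lemma 5** (Localization). *We have $d<0.06$, $w\le0.503$ and $K\le1.654$. The support of $M$ does not meet $[0.065,0.935]$.*

*Proof.* Put $X=-H$, $L_j(y)=K\,\mathbb E(X-y)_+^j$ and $a_j=L_j(0)$. By (ii), $K\,\mathbb P(X>0)=1$. So $a_j$ is the $j$th moment of $X$ given $X>0$, and $a_1=w$.

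*Step 1: moments.* Let $y\ne0$ be in $\operatorname{supp}M$, and let $I_y$ be $(0,y]$ or $(y,0]$ according to the sign of $y$. Comparing (ii) at $0$ and at $y$ gives
$$K\,\mathbb P(X\in I_y)=|y|,\qquad\mathbb E[X\mid X\in I_y]=y/2. \tag{10}$$
Let $s(y)$ and $t(y)$ be the second and third moments of $X-y/2$ given $X\in I_y$, and set $s(0)=t(0)=0$. Then $s\ge0$ and $|t(y)|\le|y|s(y)/2$. For either sign of $y$,
$$L_j(y)=\mathbb E[(X-y)^j\mid X>0]-y\,\mathbb E[(X-y)^j\mid X\in I_y].$$
Expanding the powers,
$$\begin{aligned}
L_1(y)&=w-y+y^2/2,\\
L_2(y)&=a_2-2wy+y^2-y\,(s+y^2/4),\\
L_3(y)&=a_3-3a_2y+3wy^2-y^3-y\,(t-3ys/2-y^3/8).
\end{aligned}$$
Theorem 2(a) with $g(x)=x_-^j$ states that $a_{j+1}=w\langle(a_j-L_j(Y))/Y\rangle$. The quotient at $Y=0$ is $ja_{j-1}$, with $a_0=1$. Writing $s=s(Y)$ and $t=t(Y)$, we obtain
$$\begin{aligned}
a_2&=w\langle1-Y/2\rangle=w(1+d)/2,\\
a_3&=w\langle2w-Y+Y^2/4+s\rangle,\\
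a_4&=w\langle3a_2-3wY+Y^2-Y^3/8+t-3Ys/2\rangle.
\end{aligned}$$

*Step 2: a gap in the support.* Given $X>0$, the variance of $X$ is $a_2-w^2=w(d/2-\varepsilon)$. In particular $\varepsilon\le d/2$. Let $y\in\operatorname{supp}M\cap(0,1)$. By (10), and Cauchy–Schwarz for the conditional covariance of $X$ and $\mathbf 1\{X\le y\}$, this variance is at least
$$\frac{y(w-y/2)^2}{1-y}\ge w^2y(1-y),$$
where we used $w\ge\frac12$. It follows that
$$y(1-y)\le d\quad\text{on }\operatorname{supp}M, \tag{11}$$
the cases $y\le0$ and $y=1$ being trivial.

*Step 3: a quadratic inequality.* Let $V=KX_+$, so that $\mathbb E V=w$ and $\mathbb E V^2=Ka_2$. Theorem 2(b) and Step 1 give
$$\begin{aligned}
\mathbb E[VQ_1]&=a_2+\tfrac w2\langle L_1(Y)-w\rangle=w\langle(1-Y/2)^2\rangle=\mathbb E Q_1^2,\\
\mathbb E[VQ_2]&=a_3-w\langle L_1(Y)\rangle=w\langle w-Y^2/4+s\rangle,\\
\mathbb E[VQ_3]&=-a_4+3w\langle L_2(Y)\rangle+2w\langle YL_1(Y)\rangle=-w\langle wY-3Y^3/8+3Ys/2+t\rangle.
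\end{aligned}$$
Expand $\mathbb E(V-w-Q_1-\alpha Q_2+\beta Q_3)^2\ge0$ using Theorem 2(c), and divide by $w$. For all real $\alpha,\beta$,
$$\begin{aligned}
K\,\frac{1+d}2\ \ge\ &w+\langle(1-Y/2)^2\rangle+2\alpha\langle w-Y^2/4+s\rangle-2\alpha^2w\\
&+2\beta\langle wY-3Y^3/8+3Ys/2+t\rangle-6\beta^2w^2.
\end{aligned}\tag{12}$$

*Step 4: a coarse bound.* Take $(\alpha,\beta)=(\frac12,0)$. By (i) and the arithmetic–geometric mean inequality,
$$d+\frac{3w}2\le\sqrt{2ew}\,\frac{1+d}2\le\frac{3w}2+\frac{e(1+d)^2}{12}.$$
The function $d/(1+d)^2$ increases on $[0,1]$ and exceeds $e/12$ at $0.54$. So $d<0.54$. Then $w\le(1+d)/2<0.77$ and $K<2.1$, and (iii) gives $|Y|<1.1$.

*Step 5: a fine bound.* Take $(\alpha,\beta)=(\frac14,\frac1{12})$. The terms of (12) that contain $s$ or $t$ total at least $\langle s\,(\frac12-|Y|/3)\rangle\ge0$, and may be dropped. Using $2Y^2-Y^3=Y-Y(1-Y)^2$, we are left with
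$$K\,\frac{1+d}2\ge\frac{11w}8-\frac{w^2}{24}+\frac{w(1-d)}6+d+\frac{1-d-\langle Y(1-Y)^2\rangle}{16}.$$
Substitute $w=\frac12+\varepsilon$ and $K\le\sqrt{e(1+2\varepsilon)}\le\sqrt e\,(1+\varepsilon)$. This rearranges to
$$\frac d{32}-\frac{\langle Y(1-Y)^2\rangle}{16}+c\,\varepsilon\le\Delta(1+d), \tag{13}$$
where
$$\Delta=\frac{\sqrt e}2-\frac{79}{96}<0.00145,\qquad c=\frac{3-\sqrt e}2-\frac\varepsilon{24}-\Big(\frac16+\frac{\sqrt e}2\Big)d.$$
Since $\varepsilon\le d/2$ and $d<0.54$, we have $c\ge0.675-1.012\,d>0$.

Because $Y(1-Y)\le\frac14$ and $1-Y\ge0$, we have $\langle Y(1-Y)^2\rangle\le d/4$. So (13) gives $d/64\le\Delta(1+d)$, and hence $d<0.11$.

By (11) we also have $\langle Y(1-Y)^2\rangle\le d^2$, so (13) gives
$$d(1-2d)-0.0464\,(1+d)\le0.$$
The left side is concave in $d$ and positive at both $0.06$ and $0.11$. Therefore $d<0.06$.

Now $c>0.61$, and (13) yields $\varepsilon\le1.06\,\Delta/0.61<0.003$. This proves the bounds on $w$ and $K$. The last claim follows from (11), since $0.065\cdot0.935>0.06$. ∎

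*Proof of Theorem 4.* By Lemma 5, $H=B+A$ with independent summands in $\mathcal I$, whose measures are the restrictions of $M$ to $[0.935,1]$ and to $(-\infty,0.065]$ respectively. Put $\rho=\operatorname{Var}A$. Since $0.935\,\rho\le wd$, we have $\rho\le0.033$. We will show that $\rho=0$.

Let $\lambda=\nu([0.935,1])$ and $\mu=\int_{[0.935,1]}y\,\nu(dy)$. Then
$$0.467\le w-\rho\le\mu\le\lambda,\qquad\mu\le\frac w{0.935}\le0.538,\qquad\lambda\le\frac w{0.935^2}\le0.576.$$
With probability $e^{-\lambda}$ there is no jump and $B=-\mu$. Otherwise $B\ge0.935-\mu\ge0.397$. Define
$$\psi(x)=K\big(\mathbb E(B+x)_+-\mathbb E B_+-x\,\mathbb P(B>0)\big).$$
For $x\le0$, the inequality $(|x|-a)_+\le x^2/(4a)$ gives
$$\psi(x)\le K(1-e^{-\lambda})(|x|-0.397)_+\le\frac{0.725\,x^2}{1.588}\le0.46\,x^2.$$
For $x\ge0$,
$$\psi(x)=Ke^{-\lambda}(x-\mu)_+\le1.04\,(x-0.467)_+\le0.46\,x^2+x^3/8.$$
To check the last step, note that the right side is convex on $x\ge0$. Its tangent at $0.85$ has slope above $1.05$ and is positive at $0.467$.

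Next apply Theorem 2(a) to $A$ with $g(x)=x_+^2$. The difference quotient is at most $2A_++y_+$, so
$$\mathbb E A_+^3\le\rho\,(2\,\mathbb E A_++0.065)\le\rho\,(\sqrt\rho+0.065)\le\rho/4.$$
Since $\mathbb E A=0$, these bounds give
$$K(\mathbb E H_+-\mathbb E B_+)=\mathbb E\psi(A)\le\Big(0.46+\frac1{32}\Big)\rho\le0.492\,\rho.$$
On the other hand, $J(H/K)\ge J(B/K)$ says that the left side is at least $\rho/2$. Hence $\rho=0$ and $H=B$.

By Cauchy–Schwarz $\mu^2\le\lambda w$, and therefore
$$\mathbb E H_+=\mathbb E H_-=\mu e^{-\lambda}\le\sqrt w\,\sqrt\lambda\,e^{-\lambda}\le\sqrt{w/(2e)}.$$
By (7), $\sup J=1/(4e)$, which proves the inequality. Both steps in the last display must then be equalities, so all jumps have the same size and $\lambda=\frac12$. Every nondegenerate case of equality in the theorem rescales to a maximizer, and so has the stated form. ∎

## 5 Numerical values

Table 1 evaluates the constant of Corollary 2. The guaranteed gain is largest at $q=\frac12$. It vanishes as errors become rare, since $\Gamma(q)/(q(1-q))=1-q/2+O(q^2)$. This is consistent with the known examples in which cross-validation ties with the hold-out. By Theorem 3, an exact tie with loss in $[0,1]$ requires $\sigma^2\le\Gamma(q)/(1-\pi_m)^2$.

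| Error rate $q$ | $k=2$ | $k=5$ | $k=10$ | $k\to\infty$ |
|---|---|---|---|---|
| 0.5 | 0.868 | 0.789 | 0.762 | 0.736 |
| 0.3 | 0.916 | 0.866 | 0.849 | 0.832 |
| 0.2 | 0.946 | 0.914 | 0.903 | 0.893 |
| 0.1 | 0.974 | 0.959 | 0.953 | 0.948 |

*Table 1. Largest limiting ratio of the mean squared error of cross-validation to that of the hold-out, for classifiers whose risk converges to $q$.*

## 6 Conclusions

We have found the worst-case mean squared error of $k$-fold cross-validation with bounded loss and large folds, at every error rate and with no assumption on the algorithm. Cross-validation improves on the worst case of the hold-out for every $k\ge2$, by a factor that tends to $2/e$ as $k$ grows. The constant comes from a sharp inequality for infinitely divisible laws, whose only extremal law, up to scaling and sign, is a centered Poisson law.

Our results concern second moments, and take the average risk of the $k$ hypotheses as the target. The matching classifier depends on the order of its training data when $k\ge3$. The exact worst case at a fixed fold size remains open.
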